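# Counting the Missing Ones in PU Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-unlabeled (PU) matrix completion, each 1 of an $n\times n$ binary matrix is revealed with probability $1-\rho$, and no 0 is ever revealed. The methods of Hsieh, Natarajan and Dhillon take $\rho$ as an input. We ask how many observations are needed to estimate $\rho$ itself, or equivalently to count the missing ones. For matrices of rank $r$ and constant density, *finding* the missing ones needs $\Omega(r)$ observed ones per row. We show that *counting* them needs $r^{2/3}$ per row, up to a logarithmic factor. Our estimator uses $O((r\log r)^{2/3})$ ones per row once $n$ is at least of order $r^3$. For larger $n$, it only requires the nuclear norm to be at most $n\sqrt r$. Conversely, as $n\to\infty$, no estimator can approximate the count within any given constant factor from a sufficiently small multiple of $r^{2/3}$ ones per row. The upper bound rests on a structure theorem: if $ab\gg r\log^2r$, a bounded rank-$r$ matrix is nearly additive on the blocks formed by some $e^{O(a)}$ row classes and $e^{O(b)}$ column classes. The results are information-theoretic, and the estimator uses exhaustive search.

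## 1 Introduction

A social network records some friendships and says nothing about the remaining pairs. Hsieh et al. (2015) modeled this as PU matrix completion, in which the ones of an underlying matrix are hidden at a rate $\rho$ and the zeros are never observed. Their method ShiftMC rescales the observed ones by $1/(1-\rho)$, and their method BiasMC gives them weight $\alpha=(1+\rho)/2$. They choose these parameters by validation and leave open a principled choice of $\alpha$.

The rate $\rho$ also has a meaning of its own, since it determines how many links are missing. One can estimate this number by completing the matrix and adding up its entries. It is not clear that anything cheaper can work, because a hidden link and a true non-link look the same in the data. Can one count the missing links without being able to find them? We show that one can, and we determine the exponent of the sample complexity. We make three contributions.

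1. We give an estimator of $1-\rho$ and of the total number of ones that has small relative error from $O((r\log r)^{2/3})$ observed ones per row. It needs no incoherence, condition number or block structure.
2. We prove that $\Omega(r^{2/3})$ ones per row are necessary.
3. We prove a tradeoff between the complexity of the rows and of the columns of a bounded low-rank matrix. This tradeoff explains the exponent $2/3$.

**Outline of the paper.** Section 2 describes the setting and the limits of existing approaches. Section 3 gives the structure theorem and the estimator. Section 4 gives the lower bound. The proofs are in Appendix A.

**Related Work.** Estimating $\rho$ is the matrix version of class prior estimation (Elkan and Noto, 2008; Blanchard et al., 2010). These methods learn a classifier, or rely on uniform convergence over a class of sets. Rank-$r$ binary matrices have VC dimension at least $nr$, so this route gives no saving over completion. To our knowledge, the sample complexity of counting has not been studied for matrices.

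The closest results estimate a functional with fewer samples than the object itself requires. Khetan and Oh (2017) estimate the Schatten $j$-norm of an incoherent rank-$r$ matrix from $O(nr^{1-2/j})$ entries, when values are observed at a known rate. Kong and Valiant (2018) estimate the explained variance in regression from a sublinear number of samples. In the other direction, Rush et al. (2022) show that counting planted communities is as hard as finding them for low-degree algorithms.

Our structure theorem is related to the weak regularity lemma of Frieze and Kannan (1999), and to the large rectangles that Lovett (2016) finds in low-rank matrices. Its proof combines Gaussian observations of a measure, in the spirit of Eldan (2020), with the argument for the logarithmic $K$-convexity bound and a Sudakov-type packing argument (see Pisier, 1989). The estimator uses medians of means (see Lugosi and Mendelson, 2019). The lower bound uses small subgraph conditioning (Robinson and Wormald, 1992; Janson, 1995), as developed for block models by Mossel et al. (2015) and Banks et al. (2016).

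## 2 Problem Settings

Write $p=1-\rho$. As in equation (1) of Hsieh et al. (2015), we observe a matrix $A\in\{0,1\}^{n\times n}$ with independent entries and
$$P(A_{ij}=1)=pM_{ij}.$$
We write their nuclear norm bound as $t=n\sqrt r$ with $r\ge2$, and consider the classes
$$\mathcal C_r=\{M\in[0,1]^{n\times n}:\|M\|_*\le n\sqrt r\},$$
$$\mathcal B_r=\{cY: c\in[0,1],\ Y\in\{0,1\}^{n\times n},\ \operatorname{rank}Y\le r\}.$$
Since $\|Y\|_*\le\sqrt r\|Y\|_F$, we have $\mathcal B_r\subset\mathcal C_r$. Let $s=\sum_{ij}M_{ij}$ and $N=\sum_{ij}A_{ij}$.

In the *basic setting*, $M$ is a 0-1 matrix and $s-N$ ones are missing. Here $N\approx ps$ and $p^2\|M\|_F^2=p^2s$. Both $p$ and $s$ can therefore be obtained from an estimate of $p^2\|M\|_F^2$.

For matrices we write $\|X\|=\|X\|_F/n$. For vectors, $|x|$ is the Euclidean norm. The orthogonal projection onto a subspace $E$ is $P_E$. The symbol $\log$ has base 2, and the constants in $O(\cdot)$ are absolute in all formal statements and proofs.

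**Hardness of counting outside the basic setting.** In the other two settings of Hsieh et al., $p$ is not identifiable. In the non-deterministic setting, where $M$ is real-valued, the data depend only on $pM$. In the deterministic setting, a binary matrix is obtained by thresholding $M$, and an arbitrarily small perturbation of a constant matrix can produce any binary pattern. A matrix of fair coin flips observed at rate $p$ then gives the same data as the all-ones matrix observed at rate $p/2$.

**Hardness of counting by completion.** The following standard bound shows that completion fails when $np\ll r$, even if $p$ is known.

**Proposition 1.** *Let $n\ge r$ be integers. Split the columns into $r$ nearly equal groups, and let each row of $Y$ take an independent fair 0-1 value on each group. Then $\operatorname{rank}Y\le r$, and every estimator of $Y$ errs on an expected fraction at least $\frac12-\frac{np}{r}$ of the entries.*

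**Hardness of counting by moments.** Cycles of length $2\ell$ in the observed bipartite graph estimate $\sum_i\sigma_i(pM)^{2\ell}$ for $\ell\ge2$. We need the case $\ell=1$. The estimator of Khetan and Oh (2017) for this case sums the squares of the observed values. Since $A_{ij}^2=A_{ij}$, that sum is just $N$.

## 3 Proposed Estimator for PU Counting

### 3.1 A Tradeoff between Rows and Columns

Either the rows or the columns of a rank-$r$ binary matrix can require $r$ bits each, as Proposition 1 shows. We prove that bounded entries prevent complicated rows from interacting with complicated columns.

Let $\gamma\ge2$ and $a,b\ge1$. Let $\mathcal U,\mathcal V$ be finite subsets of a Euclidean space such that
$$|u|^2\le\gamma,\qquad |v|^2\le\gamma,\qquad|\langle u,v\rangle|\le1\qquad(u\in\mathcal U,\ v\in\mathcal V).\tag{1}$$
Put
$$\delta=\frac{3\gamma\lceil\log\gamma\rceil}{\sqrt{ab}}.$$
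For a distribution $\mu$ on $\mathcal U$, draw $u\sim\mu$ and observe $Z=\sqrt{a/\gamma}\,u+g$, where $g$ is an independent standard Gaussian vector. Let $C(\mu)=\mathbb E\operatorname{Cov}(u\mid Z)$. Define $C'(\nu)$ for distributions on $\mathcal V$ in the same way, with $b$ in place of $a$.

**Lemma 1.** *For all $\mu$ and $\nu$, we have $\operatorname{tr}(C(\mu)C'(\nu))\le\delta$.*

We next replace the Gaussian observations by partitions. For a positive semidefinite matrix $\Gamma$, let $|x|_\Gamma^2=x^T\Gamma x$. Scan $\mathcal U$ in a fixed order, and call a point a *center* if its $\Gamma$-distance from every earlier center exceeds 1. Map each point to the first center within distance 1. We call this map the *quantizer* of $\mathcal U$ defined by $\Gamma$.

**Theorem 1.** *Assume (1). For all distributions $\mu$ on $\mathcal U$ and $\nu$ on $\mathcal V$, there are quantizers $\pi$ of $\mathcal U$ and $\pi'$ of $\mathcal V$, with at most $8e^a$ and $8e^b$ centers respectively, such that*
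$$\mathbb E_{(u,v)\sim\mu\times\nu}\langle u-\pi u,\ v-\pi'v\rangle^2\le256\,\delta.$$

Thus $\langle u,v\rangle$ is close in mean square to $\langle\pi u,v\rangle+\langle u-\pi u,\pi'v\rangle$. On each block of the two partitions, this is a function of the column plus a function of the row. A matrix of rank $r$ with entries in $[-1,1]$ has a factorization satisfying (1) with $\gamma=\max(2,\sqrt r)$ (Linial et al., 2007). The error is therefore small as soon as $ab\gg r\log^2r$.

We use Theorem 1 in the following form.

**Lemma 2.** *Let $0<\eta\le1/2$ and $d=\lceil r/\eta\rceil$, and let $a,b\ge1$ satisfy $ab\ge\eta^{-6}r\log^2r$. If $n$ is large enough in terms of $r,\eta,a,b$, there are families $\mathcal E_a,\mathcal E_b$ of subspaces of $\mathbb R^n$ of dimension at most $d$ with the following properties.*

1. *$|\mathcal E_a|\le e^{O(an)}$ and $|\mathcal E_b|\le e^{O(bn)}$.*
2. *For every $W\in\mathcal C_r$ there are $E\in\mathcal E_a$ and $F\in\mathcal E_b$ with $\|(I-P_E)W(I-P_F)\|^2=O(\eta)$.*

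*With $\mathcal B_r$ in place of $\mathcal C_r$, such families exist for every $n\ge r^3$.*

### 3.2 Counting without Completion (CountMC)

We first suppose that $k$ is known and that we observe independent $A^\circ_{ij}\sim\text{Bernoulli}(kW_{ij}/n)$ with $W\in\mathcal C_r$. The goal is to estimate $\|W\|^2$. Set
$$a=\eta^{-6}(r\log r)^{2/3},\qquad b=r^{1/3}\log^{4/3}r,\qquad m=\lceil C_1b/\eta\rceil,\qquad k=C_2a/\eta^2,\tag{2}$$
where $C_1$ and then $C_2$ are chosen as large absolute constants.

A *witness* consists of $E,F\in\mathcal E_b$ and $E_1,F_1\in\mathcal E_a$. Let $P,P',Q,Q'$ be the projections onto $E$, $E+E_1$, $F$ and $F+F_1$. The *energy* of the witness is
$$\|PW\|^2+\|WQ\|^2-\|PWQ\|^2+\|(P'-P)W(Q'-Q)\|^2.\tag{3}$$
No witness has energy above $\|W\|^2$, and Lemma 2 supplies one whose energy is within $O(\eta)$ of it. We estimate (3) for every witness and take the maximum.

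The last two terms of (3) can be estimated uniformly when $k\gtrsim a$. For the first two, a union bound over $\mathcal E_b$ requires that each row or column be overestimated with probability at most $e^{-\Omega(b)}$. The next lemma achieves this when $k\gtrsim\sqrt{rb}$. Balancing the two requirements under $ab\approx r\log^2r$ gives (2).

**Lemma 3.** *Let $w_1,\dots,w_m,w_1',\dots,w_m'$ be independent random vectors in a Euclidean space of dimension at most $D$, where $D\ge m$. Suppose they have a common mean $\theta$ with $|\theta|\le1$ and covariances at most $vI$, where*
$$v+Dv^2/m\le10^{-6}\eta^2.$$
*Call $B\subseteq[m]$ admissible if $|B|\ge m/2$ and the average $\bar w_B$ of $(w_\beta)_{\beta\in B}$ satisfies $|\bar w_B|\le1+31\sqrt{Dv/m}$. Let $T$ be*
$$\min_{B\text{ admissible}}\ \operatorname*{median}_{\beta\in[m]}\ \langle w'_\beta,\bar w_B\rangle$$
*truncated to $[0,1]$, with $T=0$ if no set is admissible. Then*
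$$P(T>|\theta|^2+2\eta)\le2e^{-0.3m},\qquad \mathbb ET\ge|\theta|^2-2\eta-2e^{-0.3m}.$$

We estimate the terms of (3) as follows.

*One-sided terms.* Assign each one of $A^\circ$ independently to a uniformly random batch among $2m$ batches. For row $i$ and each batch, form the vector $(2m\sqrt n/k)\,Qz$, where $z\in\{0,1\}^n$ indicates the ones of that row in that batch. Compute the statistic $T_i$ of Lemma 3 from these vectors, with $v=2m/k$ and $D=\max(d,m)$. Estimate $\|WQ\|^2$ by $n^{-1}\sum_iT_i$. Treat $\|PW\|^2$ in the same way using columns.

*Two-sided terms.* To estimate $\|P_1WQ_1\|^2$ for projections $P_1,Q_1$ of rank at most $d$, fix an $\eta$-net of size at most $(3/\eta)^{d^2}$ in the sphere $\{X=P_1XQ_1:\|X\|=1\}$. Let $X^c$ be $X$ with its entries truncated to $[-1/\eta,1/\eta]$. Maximize $(nk)^{-1}\sum_{ij}A^\circ_{ij}X^c_{ij}$ over the net, truncate the result to $[0,1]$, and square it. If the sphere is empty, return 0.

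Let $\hat H$ be the largest estimated energy of a witness.

**Theorem 2.** *If $n$ is large enough in terms of $r$ and $\eta$, then for every $W\in\mathcal C_r$,*
$$\big|\hat H-\|W\|^2\big|=O(\eta)$$
*with probability at least $1-1/(4n)$. For $\mathcal B_r$, with the corresponding families of Lemma 2, it suffices that $n\ge C\eta^{-C}r^3$ for an absolute constant $C$.*

We now return to unknown $p$. Given an accuracy $\varepsilon$, set $\eta=c\varepsilon^5$ for a small absolute constant $c$. Let $\bar p$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $2N/(\varepsilon n^2)$. Form $A^\circ$ by keeping each observed one independently with probability $k/(n\bar p)$. CountMC outputs
$$\hat G=n^2\bar p^2\hat H,\qquad\hat p=\hat G/N,\qquad\hat s=N^2/\hat G.$$
If any step is undefined, it outputs arbitrary values.

**Theorem 3 (Main Result 1).** *There is an absolute constant $C$ such that the following holds for $r\ge2$, $0<\varepsilon\le1/2$ and $n\ge n_0(r,\varepsilon)$. Suppose $M\in\mathcal C_r$, $s\ge\varepsilon n^2$, and*
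$$n(1-\rho)\ge C\varepsilon^{-40}(r\log r)^{2/3}.$$
*Then, with probability at least $1-1/n$, $\hat G$ estimates $p^2\|M\|_F^2$ with relative error at most $\varepsilon/4$, and in the basic setting*
$$|\hat p-p|\le\varepsilon p,\qquad|\hat s-s|\le\varepsilon s.$$
*For 0-1 matrices of rank at most $r$, one can take $n_0=C\varepsilon^{-C}r^3$.*

We have not optimized the dependence on $\varepsilon$. When $(r\log r)^{2/3}\ll np\ll r$, CountMC counts the missing ones of the matrix in Proposition 1, although no method predicts its entries appreciably better than a coin flip.

Theorem 3 also applies to the non-deterministic setting when $\rho$ is known. There it estimates the irreducible squared loss $n^{-2}\sum_{ij}M_{ij}(1-M_{ij})$ within $\varepsilon$.

## 4 Lower Bound for PU Counting

We use random matrices whose rows and columns have roughly the complexities in (2). Fix integers $q\ge2$ and $a,b\ge1$.

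- A *row type* is $\xi=(x_c,\sigma_c)_{c\in[a]}\in([b]\times\mathbb Z_q)^a$.
- A *column type* is $\zeta=(c,y)\in[a]\times\mathbb Z_q^b$.

In the model $\mathcal M(q,a,b)$, all rows and columns receive independent uniform types, and the entries are
$$Y(\xi,\zeta)=\mathbf 1\{y(x_c)=\sigma_c\}.$$
This is a pointer-chasing function of the kind studied by Nisan and Wigderson (1993). Summing over the value of $(c,x_c,\sigma_c)$ shows that $\operatorname{rank}Y\le qab$. The density of $Y$ has mean $1/q$ and variance $O(1/n)$. We observe $Y$ at rate $p=q\Delta/n$, so each row shows $\Delta$ ones on average.

Let $S=qY-1$, viewed as a kernel between the two uniform type spaces. Let $\operatorname{KL}(\cdot)$ denote relative entropy, in nats, with respect to the uniform distribution.

**Lemma 4.** *The kernel $S$ has mean zero in each argument. It has $(q-1)ab$ nonzero singular values, all equal to $(ab)^{-1/2}$.*

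*Let $\mu$ and $\nu$ be distributions on pairs of row types and on pairs of column types, and suppose that all four marginals are at most twice uniform. If $0\le\tau\le a/(2q^2)$ and $\tau^2\le ab^2/(8q)$, then*
$$\Phi(\mu,\nu):=\mathbb E_{\mu\times\nu}\,S(\xi,\zeta)S(\xi',\zeta')\quad\text{satisfies}\quad\tau\,\Phi(\mu,\nu)\le\operatorname{KL}(\mu)+\operatorname{KL}(\nu).$$

When $a\approx r^{2/3}$ and $b\approx r^{1/3}$, both conditions allow $\tau\approx r^{2/3}$. In this range, the inequality implies that short cycles carry all the information in the data.

Let $\mathbb Q_n$ be the law of a matrix with independent Bernoulli$(\Delta/n)$ entries, and let $L_n$ be the density of the law of $A$ with respect to $\mathbb Q_n$. Let $X_\ell$ count the cycles of length $2\ell$ in the bipartite graph of $A$. Put
$$\lambda_\ell=\frac{\Delta^{2\ell}}{2\ell},\qquad\delta_\ell=(q-1)(ab)^{1-\ell},\qquad Z_J(X)=\prod_{\ell=2}^J(1+\delta_\ell)^{X_\ell}e^{-\lambda_\ell\delta_\ell}.$$

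**Lemma 5.** *Fix $q,a,b$ and $\Delta>0$ such that $\tau=8\Delta$ satisfies the conditions of Lemma 4. Under $\mathbb Q_n$, the counts $X_2,\dots,X_J$ converge to independent Poisson variables with means $\lambda_\ell$. Moreover,*
$$\lim_{J\to\infty}\limsup_{K\to\infty}\limsup_{n\to\infty}\ \mathbb E_{\mathbb Q_n}\big|L_n-\min(Z_J(X),K)\big|=0.$$

The squared signal-to-noise ratio of $X_\ell$ is $\lambda_\ell\delta_\ell^2$. For $ab\approx r$, four-cycles become informative at $\Delta\approx r^{1/2}$ and six-cycles at $\Delta\approx r^{2/3}$. We therefore compare two models with different densities and the same value of $\delta_2$.

**Theorem 4 (Main Result 2).** *For every integer $q\ge3$ there is $c_q>0$ such that the following holds for all $r\ge q^6$ and every fixed $0<\Delta\le c_qr^{2/3}$. There are random 0-1 matrices $Y,Y'$ of rank at most $r$, with densities tending in probability to $1/2$ and $1/q$, such that*
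$$\limsup_{n\to\infty}\operatorname{TV}(A,A')\le\frac1{10}.$$
*Here $A$ observes $Y$ at rate $2\Delta/n$, $A'$ observes $Y'$ at rate $q\Delta/n$, and $\operatorname{TV}$ is the total variation distance between their laws.*

Since $q$ is arbitrary, the lower bound applies to every constant approximation factor.

To combine the two main results, consider 0-1 matrices of rank at most $r$ and density at least $\varepsilon$. Let $k^*(r,\varepsilon)$ be the infimum of those $k$ for which, for all large $n$, some estimator of $p$ has relative error at most $\varepsilon$ with probability at least $2/3$, for every such matrix and every $p\ge k/n$.

**Corollary 1.** *For fixed $0<\varepsilon<1/5$ and all $r\ge3^6$,*
$$c\,r^{2/3}\le k^*(r,\varepsilon)\le C_\varepsilon(r\log r)^{2/3},$$
*where $c>0$ is absolute. The same bounds hold for estimating $s$, and with the rank bound replaced by $\|M\|_*\le n\sqrt r$.*

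## 5 Conclusions

In PU matrix completion, counting the missing ones is polynomially cheaper than finding them. It takes about $nr^{2/3}$ observed ones, while finding them takes $\Omega(nr)$. In terms of the nuclear norm bound $t$, these numbers are $t^{4/3}n^{-1/3}$ and $t^2/n$. In the worst case over the basic setting, the sampling rate used by ShiftMC and BiasMC is thus determined by the data well before the matrix is.

The factor $(\log r)^{2/3}$ between our bounds remains open, as does the sharp dependence on the density. We also do not know whether a polynomial-time estimator can attain the exponent $2/3$.

## A Proofs

### A.1 Proof of Proposition 1

The matrix has at most $r$ distinct columns. Each random bit affects at most $2n/r$ entries. The laws of $A$ given the two values of that bit are therefore within total variation $2np/r$. Any guess of the bit errs with probability at least $(1-2np/r)/2$. ∎

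### A.2 Proof of Lemma 1

Let $h=\sqrt{a/\gamma}$ and $f(z)=\mathbb E[u\mid Z=z]$. The posterior weight of $u$ is proportional to $\mu(u)\exp(h\langle u,z\rangle-h^2|u|^2/2)$. Hence the Jacobian of $f$ is $h\operatorname{Cov}(u\mid Z=z)$.

The function $F(g)=\mathbb E_{u\sim\mu}f(hu+g)$ takes values in $\operatorname{conv}\mathcal U$. Gaussian integration by parts gives
$$\mathbb E[F(g)g^T]=\sqrt{a/\gamma}\;C(\mu).$$
In the same way, there is a function $G$ with values in $\operatorname{conv}\mathcal V$ and $\mathbb E[G(g)g^T]=\sqrt{b/\gamma}\;C'(\nu)$.

Let $g'$ be an independent copy of $g$. For $|x|\le1$, expanding $F$ and $G$ in Hermite polynomials gives
$$\varphi(x):=\mathbb E\big\langle F(g),\,G(xg+\sqrt{1-x^2}\,g')\big\rangle=\sum_{j\ge0}c_jx^j,$$
where
$$c_1=\frac{\sqrt{ab}}{\gamma}\operatorname{tr}(C(\mu)C'(\nu)),\qquad\sum_j|c_j|\le\sqrt{\mathbb E|F|^2\,\mathbb E|G|^2}\le\gamma.$$
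By (1) and convexity, $|\varphi|\le1$ on $[-1,1]$.

Let $L=\lceil\log\gamma\rceil$. On $[-1/2,1/2]$, the terms of degree above $L$ contribute at most $\gamma2^{-L-1}\le1/2$. So the polynomial $\sum_{j\le L}c_jx^j$ is bounded by $3/2$ on that interval. Bernstein's inequality states that a polynomial of degree $L$ bounded by 1 on $[-1,1]$ has derivative at most $L$ in absolute value at 0. After rescaling, it gives $|c_1|\le3L$, which is the claim. ∎

### A.3 Proof of Theorem 1

We first prove a packing bound.

*Claim. If $\operatorname{tr}(\Gamma C(\mu_0))\le1/16$ for every distribution $\mu_0$ on $\mathcal U$, then the quantizer defined by $\Gamma$ has at most $8e^a$ centers.*

Take $\mu_0$ uniform on the centers, and let $f$ be the corresponding posterior mean. Then $\mathbb E|u-f(Z)|_\Gamma^2\le1/16$. For at least half of the centers $u$, the conditional expectation given $u$ is at most $1/8$. For each such $u$, Markov's inequality shows that
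$$G_u=\{z:|u-f(z)|_\Gamma\le1/2\}$$
has probability at least $1/2$ under $\mathcal N(hu,I)$, where $h=\sqrt{a/\gamma}$.

The density of $\mathcal N(hu,I)$ with respect to $\mathcal N(0,I)$ has second moment $e^{h^2|u|^2}\le e^a$. By Cauchy–Schwarz, $G_u$ has standard Gaussian measure at least $e^{-a}/4$. The sets $G_u$ are disjoint, because distinct centers are more than 1 apart. This proves the claim. The same claim holds for $\mathcal V$, $C'$ and $b$.

For a quantizer $\pi$ of $\mathcal U$, let $\Sigma_\pi=\mathbb E_\mu(u-\pi u)(u-\pi u)^T$. Let $\mathcal D$ be the closed convex hull of all the matrices $C'(\nu_0)$. This set is compact.

Take any $R\in\mathcal D$. By Lemma 1 and the claim, the quantizer $\pi$ defined by $\Gamma=R/(16\delta)$ has at most $8e^a$ centers. Since $|u-\pi u|_\Gamma\le1$ for all $u$, it satisfies $\operatorname{tr}(\Sigma_\pi R)\le16\delta$.

There are finitely many quantizers. By the minimax theorem, there is a convex combination $\bar\Sigma=\sum_\pi\omega_\pi\Sigma_\pi$, over quantizers with at most $8e^a$ centers, such that
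$$\operatorname{tr}(\bar\Sigma R)\le16\delta\qquad\text{for all }R\in\mathcal D.$$
By the claim for $\mathcal V$, the quantizer $\pi'$ defined by $\bar\Sigma/(256\delta)$ has at most $8e^b$ centers. It satisfies
$$\sum_\pi\omega_\pi\,\mathbb E\langle u-\pi u,v-\pi'v\rangle^2=\mathbb E_\nu|v-\pi'v|_{\bar\Sigma}^2\le256\delta.$$
At least one $\pi$ in the sum has the required error. ∎

### A.4 Proof of Lemma 2

Take $\gamma=\sqrt r/\eta$. Since $\lceil\log\gamma\rceil=O(\eta^{-1}\log r)$, the hypothesis on $ab$ gives $\delta=O(\eta)$.

**The class $\mathcal C_r$.** For each partition of $[n]$ into at most $8e^a$ classes, consider the space of vectors that are constant on each class. Choose an $\eta$-net of its subspaces of dimension at most $d$, where distance is the operator norm of the difference of projections. By compactness, the size of the net can be bounded in terms of $a$ and $\eta$ alone.

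Let $\mathcal E_a$ be the union of these nets. There are at most $(8e^a)^n$ partitions, so $|\mathcal E_a|\le e^{O(an)}$ for large $n$. Define $\mathcal E_b$ in the same way.

Write $W=UV^T$ with $\|U\|_F^2=\|V\|_F^2=\|W\|_*\le n\sqrt r$. At most $\eta n$ rows of each factor have squared norm above $\gamma$. Replace these rows by zero to obtain $U_0,V_0$. Their rows satisfy (1), and $\|W-U_0V_0^T\|^2\le2\eta$.

Apply Theorem 1 to the empirical distributions of these rows. Let $\tilde U,\tilde V$ be the quantized factors, and let $P_0,Q_0$ be the projections that average over the classes of the two quantizers. Then $(I-P_0)\tilde U=0$ and $(I-Q_0)\tilde V=0$. It follows that
$$\|(I-P_0)W(I-Q_0)\|\le\sqrt{2\eta}+\|(U_0-\tilde U)(V_0-\tilde V)^T\|=O(\sqrt\eta).$$
Thus $W$ is within $O(\sqrt\eta)$ of $X+X'$, where $X=P_0W$ and $X'=(I-P_0)WQ_0$.

Since $\|X\|_*\le n\sqrt r$, we have
$$\sum_{j>d}\sigma_j(X)^2\le\|X\|_*^2/d\le\eta n^2.$$
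The left singular vectors of $X$ with nonzero singular values are constant on the row classes. Choose $E\in\mathcal E_a$ within $\eta$ of the span of the leading ones, at most $d$ in number. Then $\|(I-P_E)X\|\le\sqrt\eta+\eta$. Similarly, some $F\in\mathcal E_b$ satisfies $\|X'(I-P_F)\|\le\sqrt\eta+\eta$. The triangle inequality completes this case.

**The class $\mathcal B_r$.** It suffices to treat a 0-1 matrix $Y$ of rank $r_0$, where $1\le r_0\le r$. We first show that the possible rows and columns have a short description. Related counts appear in Fiorini et al. (2021).

Choose a nonsingular $r_0\times r_0$ submatrix $R$ of $Y$. Then $Y_{ij}=x_i^TR^{-1}y_j$, where $x_i\in\{0,1\}^{r_0}$ is row $i$ restricted to the columns of $R$, and $y_j\in\{0,1\}^{r_0}$ is column $j$ restricted to the rows of $R$. Define
$$\mathcal X=\{x\in\{0,1\}^{r_0}:x^TR^{-1}y_j\in\{0,1\}\text{ for all }j\},$$
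$$\mathcal Y=\{y\in\{0,1\}^{r_0}:x^TR^{-1}y\in\{0,1\}\text{ for all }x\in\mathcal X\}.$$
These sets contain all the $x_i$ and all the $y_j$ respectively.

The set $\mathcal X$ is the common zero set of the functions $(x^TR^{-1}y_j)^2-x^TR^{-1}y_j$. On the cube, these functions lie in the span of the products of two coordinates, which has dimension at most $r^2$. So $R$ and at most $r^2$ of the vectors $y_j$ determine $\mathcal X$, and hence $\mathcal Y$. There are therefore only $2^{O(r^3)}$ triples $(R,\mathcal X,\mathcal Y)$.

For each triple, John's theorem gives an invertible map $L$ such that $L\operatorname{conv}(\pm\mathcal X)$ contains the unit ball and lies in the ball of radius $\sqrt{r_0}$. Fix one such $L$ and put
$$\mathcal U=r_0^{-1/4}L\mathcal X,\qquad\mathcal V=r_0^{1/4}L^{-T}R^{-1}\mathcal Y.$$
All inner products between the two sets are 0 or 1. The two inclusions show that all squared norms are at most $\sqrt{r_0}$. Thus (1) holds.

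A quantizer of $\mathcal U$ is determined by the set of pairs with $\operatorname{tr}(\Gamma(u-u')(u-u')^T)\le1$. This set is cut out by a halfspace from at most $4^r$ points in dimension at most $r^2$. By Sauer's lemma there are at most $(4^r+1)^{r^2+1}=2^{O(r^3)}$ quantizers. The same count holds for $\mathcal V$.

For every triple, every quantizer of $\mathcal U$ with at most $8e^a$ centers, and every $n\times r_0$ matrix whose rows are centers of that quantizer, put the column space of the matrix in $\mathcal E_a$. For $n\ge r^3$,
$$|\mathcal E_a|\le2^{O(r^3)}(8e^a)^n=e^{O(an)}.$$
Define $\mathcal E_b$ from $\mathcal V$ in the same way.

Now write $Y=UV^T$ with rows in $\mathcal U$ and $\mathcal V$, and apply Theorem 1 to their empirical distributions. The column spaces $E,F$ of the quantized factors $\tilde U,\tilde V$ belong to the two families, and
$$\|(I-P_E)Y(I-P_F)\|^2\le\|(U-\tilde U)(V-\tilde V)^T\|^2=O(\eta).\qquad∎$$

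### A.5 Proof of Lemma 3

Let $e_\beta=w_\beta-\theta$. We build a set $B_0$ by scanning $\beta=1,\dots,m$. Let $z$ be the sum of the errors accepted so far, and accept $\beta$ if
$$|e_\beta|^2\le30Dv,\qquad|\langle e_\beta,\theta\rangle|\le\eta,\qquad|\langle e_\beta,z\rangle|\le100Dv.$$
At every stage, $|z|^2\le230mDv$. By the inequalities of Markov and Chebyshev, the conditional probability of rejection is at most
$$\frac1{30}+\frac v{\eta^2}+\frac{230m}{10^4D}\le\frac1{10}.$$
Hence $|B_0|$ dominates a Binomial$(m,0.9)$ variable, and $|B_0|\ge m/2$ with probability at least $1-e^{-0.32m}$. On this event,
$$|\bar w_{B_0}-\theta|^2\le920Dv/m,\qquad\langle\theta,\bar w_{B_0}\rangle\le|\theta|^2+\eta.$$
In particular, $B_0$ is admissible.

Now condition on $w_1,\dots,w_m$. For each admissible $B$,
$$P\big(|\langle w'_\beta-\theta,\bar w_B\rangle|>\eta\big)\le\frac{2v+1922Dv^2/m}{\eta^2}\le\frac1{100}.$$
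So the median differs from $\langle\theta,\bar w_B\rangle$ by more than $\eta$ with probability at most $2^m100^{-m/2}=5^{-m}$. A union bound over $B$ gives failure probability at most $(2/5)^m$.

Outside an event of probability $2e^{-0.3m}$, therefore, $B_0$ is admissible and every median is accurate within $\eta$. Using $B_0$ in the minimum gives $T\le|\theta|^2+2\eta$. On the same good event, since every admissible set has at least $m/2$ elements,
$$T\ge|\theta|^2-\eta-\frac2m\sum_\beta|\langle\theta,e_\beta\rangle|.$$
The last term has expectation at most $2\sqrt v\le\eta$. Off the good event we use $T\ge0\ge|\theta|^2-1$. Taking expectations proves the second bound. ∎

### A.6 Proof of Theorem 2

The parameters in (2) satisfy
$$ab=\eta^{-6}r\log^2r,\qquad rb=(r\log r)^{4/3},\qquad b=O((r\log r)^{2/3}),\qquad b=O(r).$$

**Energy.** Split $W$ into nine orthogonal blocks, using $P,\ P'-P,\ I-P'$ on the left and $Q,\ Q'-Q,\ I-Q'$ on the right. Expression (3) is the total squared norm of all blocks except $(2,3)$, $(3,2)$ and $(3,3)$. It is thus at most $\|W\|^2$, and the deficit is at most
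$$\|(I-P')W(I-Q)\|^2+\|(I-P)W(I-Q')\|^2.$$
Choose $(E_1,F)$ by applying Lemma 2 to $W$, and $(F_1,E)$ by applying it to $W^T$. This gives a *good witness*, depending only on $W$, whose deficit is $O(\eta)$.

**Two-sided terms.** Fix $X$ in one of the nets. Since $|X_{ij}-X^c_{ij}|\le\eta X_{ij}^2$, truncation changes $n^{-2}\sum W_{ij}X_{ij}$ by at most $\eta$.

The sum $\sum A^\circ_{ij}X^c_{ij}$ has variance at most $nk$, and its centered summands are bounded by $1/\eta$. By Bernstein's concentration inequality, it deviates from its mean by more than $\eta nk$ with probability at most $2e^{-3\eta^2nk/8}$.

If $n\ge d^2\log(3/\eta)$, the nets of all witnesses contain $e^{O(an)}$ matrices in total. For large $C_2$, with probability at least $1-e^{-n}$, none of these deviations occurs. The net itself introduces an error of at most $\eta$. So every two-sided norm is estimated within $3\eta$, and its square within $6\eta$.

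**Independent batches.** Put $x=kW_{ij}/n$. Entry $(i,j)$ appears in each batch with probability $x/(2m)$, and never in two batches. Its vector of batch indicators is at total variation distance
$$x\big(1-(1-x/(2m))^{2m-1}\big)\le x^2$$
from $2m$ independent Bernoulli$(x/(2m))$ variables.

Couple the two vectors independently for each entry. The expected number of disagreeing entries is at most $k^2$. If $n\ge6k^2/\eta$, the Chernoff bound shows that at most $\eta n$ entries disagree, with probability at least $1-2^{-\eta n}$. Since each $T_i$ lies in $[0,1]$, all the one-sided estimates then change by at most $\eta$. We may therefore assume that the batches are independent.

**One-sided terms.** Fix $F\in\mathcal E_b$. The vectors formed from row $i$ have mean $\theta_i=QW_{i\cdot}^T/\sqrt n$. Hence $|\theta_i|\le1$ and $n^{-1}\sum_i|\theta_i|^2=\|WQ\|^2$. Their covariance is at most
$$\frac{4m^2n}{k^2}\cdot\frac k{2mn}\,I=vI.$$
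Also,
$$v+\frac{Dv^2}m=O\Big(\frac b{\eta k}+\frac{rb}{\eta^2k^2}\Big)\le10^{-6}\eta^2$$
for large $C_2$. So Lemma 3 applies to each row.

The rows are independent. The probability that at least $\eta n$ of them have $T_i>|\theta_i|^2+2\eta$ is at most
$$2^n(2e^{-0.3m})^{\eta n}\le e^{-n}/|\mathcal E_b|$$
for large $C_1$. Thus, with probability at least $1-e^{-n}$, the estimate of $\|WQ\|^2$ exceeds its target by at most $3\eta$, simultaneously for all $F\in\mathcal E_b$.

For the single subspace $F$ of the good witness, Lemma 3 gives $\mathbb ET_i\ge|\theta_i|^2-3\eta$. By Hoeffding's inequality, its estimate is at least $\|WQ\|^2-4\eta$ with probability at least $1-e^{-2\eta^2n}$. The same two statements hold for $\|PW\|^2$.

**Conclusion.** On the intersection of these events, every estimated energy is at most $\|W\|^2+O(\eta)$, and that of the good witness is at least $\|W\|^2-O(\eta)$. For $n\ge C\eta^{-C}r^3$, the size conditions used above hold and the total failure probability is at most $1/(4n)$. The only further condition on $n$ is the one in Lemma 2 for $\mathcal C_r$. ∎

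### A.7 Proof of Theorem 3

With $\eta=c\varepsilon^5$, the hypothesis gives $np\ge k$. Since $\mathbb EN=ps\ge\varepsilon nk$, the Chernoff bound gives $|N-ps|\le\varepsilon ps/4$ with probability at least $1-1/(2n)$. On this event, $\bar p$ is one of at most two deterministic values, each lying in $[p,5p/\varepsilon]$.

Consider running the procedure with either of these values fixed in advance. The thinning probability is at most 1. The entries of $A^\circ$ are independent Bernoulli$(kW_{ij}/n)$ variables, where $W=(p/\bar p)M$. This matrix lies in $\mathcal C_r$, and in $\mathcal B_r$ if $M$ does. Moreover,
$$\|W\|^2\ge(\varepsilon/5)^2(s/n^2)^2\ge\varepsilon^4/25.$$
For small $c$, Theorem 2 shows that $\hat H$ has relative error at most $\varepsilon/4$, except with probability $1/(4n)$.

A union bound over the two values proves the statement about $\hat G$, because $n^2\bar p^2\|W\|^2=p^2\|M\|_F^2$. In the basic setting, $\|M\|_F^2=s$. The bounds on $N$ and $\hat G$ then give the bounds on $\hat p$ and $\hat s$. ∎

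### A.8 Proof of Lemma 4

Summing over the nontrivial characters $\chi$ of $\mathbb Z_q$, we have
$$S(\xi,(c,y))=\sum_{c_0,x,\chi}\Big[\mathbf 1\{x_{c_0}=x\}\overline{\chi(\sigma_{c_0})}\Big]\Big[\mathbf 1\{c=c_0\}\chi(y(x))\Big].$$
The first factors are orthogonal, with mean zero and squared norm $1/b$. The second factors are orthogonal, with mean zero and squared norm $1/a$. This proves the statements about $S$.

Let $H(\xi,\xi')=\mathbb E_\nu S(\xi,\zeta)S(\xi',\zeta')$, so that $\Phi=\mathbb E_\mu H$. Write $\mathbb E_0$ for expectation over independent uniform types, and $\mu_1,\nu_1$ for the first marginals.

**Columns.** For any distribution $\omega$ on column types,
$$\mathbb E_{\zeta'\sim\omega}S(\xi',\zeta')=\sum_c\omega(c)\big[q\,\omega(y(x'_c)=\sigma'_c\mid c)-1\big].$$
When $\xi'$ is uniform, the summands are independent and have mean zero. The second moment of the sum is therefore
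$$\sum_c\omega(c)^2\,\frac qb\sum_{x,\sigma}\Big(\omega(y(x)=\sigma\mid c)-\frac1q\Big)^2\le\frac{2q}b\sum_c\omega(c)\sum_x\operatorname{KL}(\omega_{y(x)\mid c})\le\frac{2q}b\operatorname{KL}(\omega).\tag{4}$$
The first inequality is Pinsker's. The second follows from subadditivity of entropy and the chain rule.

Put $g_\zeta(\xi')=\mathbb E_{\zeta'\sim\nu(\cdot\mid\zeta)}S(\xi',\zeta')$, and let $w\le2$ be the density of $\nu_1$ with respect to the uniform distribution. For fixed $\xi'$, the function $H(\cdot,\xi')$ is the image under $S$ of $\zeta\mapsto w(\zeta)g_\zeta(\xi')$. The operator norm of $S$, inequality (4) and the chain rule give
$$\mathbb E_0H^2\le\frac2{ab}\,\mathbb E_{\zeta\sim\nu_1}\mathbb E_0\,g_\zeta(\xi')^2\le\frac{4q}{ab^2}\operatorname{KL}(\nu).\tag{5}$$

**Rows.** Fix $\xi$, and split $H(\xi,\xi')$ according to the first coordinate $c$ of $\zeta'$. The term for $c$ depends on $\xi'$ only through $(x'_c,\sigma'_c)$. It has mean zero under uniform $\xi'$, and it is bounded by $2q^2/a\le1/\tau$.

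By independence, and since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\ln\mathbb E_{\xi'}e^{\tau H(\xi,\xi')}\le\tau^2\,\mathbb E_{\xi'}H(\xi,\xi')^2,$$
where $\xi'$ is uniform. Apply the variational inequality $\mathbb E_\omega f\le\operatorname{KL}(\omega)+\ln\mathbb E_0e^f$ to $\omega=\mu(\cdot\mid\xi)$, and average over $\xi\sim\mu_1$. Since $\mu_1$ is at most twice uniform, (5) yields
$$\tau\Phi\le\operatorname{KL}(\mu)+2\tau^2\,\mathbb E_0H^2\le\operatorname{KL}(\mu)+\frac{8q\tau^2}{ab^2}\operatorname{KL}(\nu).$$
The last coefficient is at most 1. ∎

### A.9 Proof of Lemma 5

All parameters are fixed while $n\to\infty$.

**Cycle counts.** The complete bipartite graph has $(1+o(1))n^{2\ell}/(2\ell)$ cycles of length $2\ell$. Under $\mathbb Q_n$, each appears with probability $(\Delta/n)^{2\ell}$. Under the model, the edge probabilities are $\Delta(1+S)/n$, so by Lemma 4 each appears with probability $(\Delta/n)^{2\ell}(1+\delta_\ell)$.

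Vertex-disjoint cycles appear independently under both laws. A union of distinct cycles that are not all vertex-disjoint has more edges than vertices, so such unions contribute $o(1)$ to every joint factorial moment. The counts therefore converge to independent Poisson variables. Their means are $\lambda_\ell$ under $\mathbb Q_n$ and $\lambda_\ell(1+\delta_\ell)$ under the model. The likelihood ratio of these two limits is $Z_J$.

**Second moment.** Let $\mathcal G$ be the event that every row type and every column type occurs at most twice its expected number of times. Then $P(\mathcal G)\to1$. Let $\tilde L_n$ be the average over types of $\mathbf 1_{\mathcal G}$ times the conditional likelihood ratio. Then $\mathbb E_{\mathbb Q_n}|L_n-\tilde L_n|=P(\mathcal G^c)\to0$.

Use primes for an independent copy of the types, and put $\Delta_n=\Delta/(1-\Delta/n)$. Computing one entry at a time gives
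$$\mathbb E_{\mathbb Q_n}\tilde L_n^2=\mathbb E\,\Pi_n,\qquad\Pi_n=\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\prod_{i,j}\Big(1+\frac{\Delta_n}nS(\xi_i,\zeta_j)S(\xi_i',\zeta_j')\Big).$$
Let $\mu_n$ and $\nu_n$ be the empirical distributions of the pairs $(\xi_i,\xi_i')$ and $(\zeta_j,\zeta_j')$. They are independent. For large $n$, all factors in the product are positive and $\Delta_n\le2\Delta$. Lemma 4 with $\tau=8\Delta$ gives
$$\Pi_n^2\le\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\,e^{2\Delta_nn\Phi(\mu_n,\nu_n)}\le e^{n\operatorname{KL}(\mu_n)/2}\,e^{n\operatorname{KL}(\nu_n)/2}.$$
For the empirical distribution $\hat\mu$ of $n$ independent uniform samples from an alphabet of size $B$, Theorem I.3 of Agrawal (2020) gives $\mathbb Ee^{n\operatorname{KL}(\hat\mu)/2}\le2^{B-1}$. Hence $\sup_n\mathbb E\Pi_n^2<\infty$, and $\Pi_n$ is uniformly integrable.

Let $R=ab$ and $R_1=(q-1)R$. Take a real singular value decomposition $S=R^{-1/2}\sum_{e\le R_1}\phi_e\otimes\psi_e$. Then
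$$n\Phi(\mu_n,\nu_n)=\frac1R\sum_{e,f}\Big(\frac1{\sqrt n}\sum_i\phi_e(\xi_i)\phi_f(\xi_i')\Big)\Big(\frac1{\sqrt n}\sum_j\psi_e(\zeta_j)\psi_f(\zeta_j')\Big).$$
By the central limit theorem, the bracketed sums converge jointly to independent standard Gaussians $g_{ef},g'_{ef}$.

In the expansion of $\ln\Pi_n$ on $\mathcal G\cap\mathcal G'$, the quadratic terms sum to $-\Delta^2(\mathbb E_0S^2)^2/2=-\Delta^2\delta_1^2/2$ in the limit, in probability. The higher terms tend to zero. So $\Pi_n$ converges in distribution to
$$\exp\Big(\frac\Delta R\sum_{e,f}g_{ef}g'_{ef}-\frac{\Delta^2\delta_1^2}2\Big).$$
Since $\Delta<R$ and $\delta_\ell=R_1R^{-\ell}$, uniform integrability gives
$$\mathbb E_{\mathbb Q_n}\tilde L_n^2\to\Big(1-\frac{\Delta^2}{R^2}\Big)^{-R_1^2/2}e^{-\Delta^2\delta_1^2/2}=\exp\Big(\sum_{\ell\ge2}\lambda_\ell\delta_\ell^2\Big)=:V.$$

**Approximation.** Let $z=\min(Z_J,K)$, which is a bounded function of the cycle counts. Write $\mathbb E_*$ for expectation under independent Poisson variables with means $\lambda_\ell$. The two Poisson limits give
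$$\mathbb E_{\mathbb Q_n}(\tilde L_n-z(X))^2\to V-2\,\mathbb E_*[Z_Jz]+\mathbb E_*z^2.$$
As $K\to\infty$, the right side tends to
$$V-\mathbb E_*Z_J^2=V-\exp\Big(\sum_{\ell=2}^J\lambda_\ell\delta_\ell^2\Big).$$
This tends to zero as $J\to\infty$. Cauchy–Schwarz completes the proof. ∎

### A.10 Proof of Theorem 4

Let $a=\lfloor r^{2/3}\rfloor$, $b=\lfloor r^{1/3}/q^2\rfloor$ and $R=ab$. Then $a\ge r^{2/3}/2$ and $b\ge r^{1/3}/(2q^2)$. Draw
$$Y\sim\mathcal M(2,a,b),\qquad Y'\sim\mathcal M(q,a,(q-1)b).$$
Both matrices have rank at most $q^2ab\le r$, and they have the stated limiting densities. If $c_q$ is small enough, Lemma 5 applies to both models and $\Delta\le R/2$.

The cycle parameters of the two models are
$$\delta_\ell=R^{1-\ell},\qquad\delta'_\ell=(q-1)^{2-\ell}R^{1-\ell}.$$
In particular $\delta_2=\delta_2'$, and $|\delta_\ell-\delta_\ell'|\le R^{1-\ell}$ for $\ell\ge3$.

Both models have the same reference measure $\mathbb Q_n$. Truncation at $K$ does not increase distances, so Lemma 5 gives
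$$\limsup_n\operatorname{TV}(A,A')\le\sup_J\tfrac12\,\mathbb E_*|Z_J-Z_J'|.$$
Each term on the right is the total variation distance between two products of Poisson laws. For means $(m_\ell)$ and $(m_\ell')$, the Hellinger bound gives
$$\operatorname{TV}^2\le1-\exp\Big(-\sum_\ell\big(\sqrt{m_\ell}-\sqrt{m'_\ell}\big)^2\Big)\le\sum_\ell\big(\sqrt{m_\ell}-\sqrt{m'_\ell}\big)^2.$$
With $m_\ell=\lambda_\ell(1+\delta_\ell)$ and $m_\ell'=\lambda_\ell(1+\delta_\ell')$, we obtain
$$\limsup_n\operatorname{TV}(A,A')^2\le\sum_{\ell\ge3}\frac{\lambda_\ell(\delta_\ell-\delta_\ell')^2}4\le\sum_{\ell\ge3}\frac{\Delta^{2\ell}R^{2-2\ell}}{8\ell}\le\frac{\Delta^6}{18R^4}.$$
Since $R\ge r/(4q^2)$ and $\Delta\le c_qr^{2/3}$, this is at most $1/100$ for small $c_q$. ∎

### A.11 Proof of Corollary 1

The upper bounds follow from Theorem 3. For the lower bounds, apply Theorem 4 with $q=3$ and $\Delta=c_3r^{2/3}$. With probability tending to one, both matrices have density at least $\varepsilon$, and they always satisfy the rank and nuclear norm bounds.

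The two values of $p$ differ by a factor $3/2$, and so do the two limiting values of $s/n^2$. For $\varepsilon<1/5$ we have $(1+\varepsilon)/(1-\varepsilon)<3/2$. An estimator that succeeds with probability $2/3$ for every $p\ge2\Delta/n$ would therefore force $\operatorname{TV}(A,A')\ge1/3-o(1)$. This contradicts Theorem 4, so $k^*\ge2c_3r^{2/3}$. ∎
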